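# Optimal Robustness Certificates for Streaming Models with a Sliding Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that act on a data stream usually read a window of recent inputs, so one perturbed input can damage many predictions. Kumar, Sadasivan and Feizi (2023) showed that input randomization limits the loss in average performance to $w\psi(\epsilon)$. Here $w$ is the window size, $\epsilon$ is the average perturbation size, and $\psi$ bounds the total variation between smoothing distributions. They left tightness open. We determine the best possible bound under their hypothesis, for every $w$ and in both of their threat models. It is strictly smaller than theirs whenever $w\ge2$ and $\psi$ is strictly concave, and it equals $\psi(w\epsilon)$ for Gaussian noise. For Gaussian noise we also find the optimal certificate as a function of the clean performance. It enlarges the certified budget by a factor that grows without bound as the clean performance approaches one. We then treat adversaries that react to the noise added to earlier inputs. Against them we obtain the exact bound in terms of $\psi$, and a Gaussian certificate within $6\sqrt{\ln w/w}$ of optimal. None of these certificates depends on the stream length.

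## 1 Introduction

Neural networks for speech detection, activity recognition and trading make a new prediction each time an input arrives. Like static classifiers, they can be misled by small perturbations (Szegedy et al., 2014; Mladenovic et al., 2022). An attacker on a stream also chooses when to spend its budget, and each input it corrupts stays in the model's view for several steps.

Kumar, Sadasivan and Feizi (2023), henceforth KSF, certified the average performance of models with a sliding window of size $w$. Their procedure adds noise to the inputs and evaluates the network once per step. Writing $\tilde Z$ and $\tilde Z'$ for the clean and attacked performance, their main theorem is

$$|\tilde Z-\tilde Z'|\le w\,\psi(\epsilon). \tag{1}$$

To our knowledge this is still the best general certificate for the setting.

**Technical Challenges:** Bound (1) charges a window for every item that reveals the attack, although a window can fail only once. It also ignores the clean performance, which determines the best static certificates. A static certificate cannot simply be evaluated at the average budget, because it is not jointly convex in performance and budget. Finally, the proof of (1) treats the perturbed items as fixed. If noisy items are stored for later windows, an adversary may learn about them and react while they are still in use. These difficulties lead to the following question:

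> What is the strongest guarantee that input randomization gives a sliding-window model?

**Our Contributions:** We answer this question in the threat models of KSF and then consider a stronger adversary.

1. We replace the right side of (1) by the smallest valid function $\Psi_w(\epsilon)$ (Theorem 4.2). For Gaussian noise it is $\psi(w\epsilon)$, which stays below one at every budget.

2. For Gaussian noise of variance $\sigma^2$, clean performance $p$ guarantees attacked performance $q$ if and only if
$$w\epsilon/\sigma\le R(p,q),$$
where $R$ is given by one-dimensional minimization (Theorem 4.4). As $p\to1$, we have $R(p,q)\sim(1-q)\sqrt{2\ln(1/(1-p))}$. The value of $w\epsilon/\sigma$ certified by (1) stays bounded in this limit.

3. For an adversary that sees the stored noise, we find the smallest valid bound $\Gamma_w(\epsilon)$ under the hypothesis of KSF (Theorem 5.2). For $w\ge2$ and strictly concave $\psi$,
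$$\Psi_w(\epsilon)\le\Gamma_w(\epsilon)<w\psi(\epsilon).$$

4. Against that adversary we give a Gaussian certificate within $6\sqrt{\ln w/w}$ of optimal, uniformly in $p$ and $\epsilon$ (Theorem 5.3). We also prove the bound $\psi(2w\epsilon)$ and show that the constant 2 is sharp (Theorem 5.4).

## 2 Related Work

The closest work is KSF, whose setting we adopt. For $w=1$, their bound matches the certificate of Kumar, Levine, Goldstein and Feizi (2022) for Wasserstein shifts. Theorem 4.4 improves on (1) even in that case. Zargarbashi et al. (2025; 2026) apply smoothing certificates to averaged risks using one noise sample, with the same perturbation radius for every input. Our adversary can move its budget between inputs. Schuchardt et al. (2021) certify many predictions against one shared perturbation of a graph.

For static inputs, randomized smoothing was developed by Lécuyer et al. (2019), and Cohen et al. (2019) gave the tight Gaussian certificate. We apply their result to each window. Kumar, Levine and Feizi (2022) extended it to adaptive attacks in reinforcement learning. Smith and Thakurta (2022) proved a related composition theorem for Gaussian differential privacy. Both require a bound on the total squared perturbation along every trajectory, and an average budget gives no useful bound of that kind for one window. We borrow their idea of simulating several adaptive Gaussian observations from one larger observation.

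Our treatment of stored noise also draws on sequential testing. Backward induction over adaptively chosen stage sizes is classical (Schmitz, 1993), and Bartroff (2004) studied efficient tests with few stages. The potential in Theorem 5.4 is a square-root variant of the information bound of Wald (1945). The attack in that theorem follows the two-phase tests of Lalitha and Javidi (2016).

## 3 Preliminaries and Notation

**Streaming ML Setting:** A stream is a sequence $x_1,\dots,x_t$ in a standard Borel space $\mathcal X$. Window $i$ holds the items indexed by $I_i=\{\max(1,i-w+1),\dots,i\}$. An arbitrary measurable function $f_i:\mathcal X^{I_i}\to[0,1]$ scores the model's prediction on that window.

**Threat Model:** Let $d\ge0$ be a measurable distance function with $d(x,x)=0$, and let $\epsilon>0$. A *single attack* replaces each $x_j$ by one item $x_j'$. A *repeated attack* submits a separate version $x'_{ij}$ for each window $i$ containing item $j$. The respective budgets are

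$$\frac1t\sum_{j}\mathbb E\,d(x_j,x_j')\le\epsilon
\qquad\text{and}\qquad
\frac1{wt}\sum_i\sum_{j\in I_i}\mathbb E\,d(x_j,x'_{ij})\le\epsilon .$$

These cover the two threat models of KSF, and the first is a special case of the second.

A *blind* adversary makes either kind of attack. It knows the stream and the model and may randomize, but it does not see the smoothing noise. An *observing* adversary makes a single attack on a defender who randomizes each item once and stores it. It sees the noisy items $\tilde x_1,\dots,\tilde x_{j-1}$ before choosing $x'_j$.

**Robustness Procedure:** Each submitted item $x$ is replaced by a sample from a Markov kernel $\mathcal S(x)$, with independent randomness for the different items of a window. The quantities $\tilde Z$ and $\tilde Z'$ are the expectations of $\frac1t\sum_i f_i$ without and with the attack. Following KSF, we assume

$$\mathsf{TV}(\mathcal S(x),\mathcal S(x'))\le\psi(d(x,x')) \tag{2}$$

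for a concave $\psi$. We truncate $\psi$ at 1 and take it to be continuous and nondecreasing with $\psi(0)=0$, as in their examples. *Gaussian smoothing* means that $\mathcal X=\mathbb R^n$, $d$ is the $\ell_2$ distance and $\mathcal S(x)=\mathcal N(x,\sigma^2I)$. In this case $\psi(r)=2\Phi(r/2\sigma)-1$, where $\Phi$ is the standard normal CDF, and we write

$$B=w\epsilon/\sigma .$$

We use three known facts.

- **(F1)** An integrable random vector with values in a convex subset of $\mathbb R^m$ has its mean in that set.
- **(F2)** Two distributions can be coupled so that they differ with probability equal to their total variation. For kernels on a standard Borel space, the coupling can be chosen measurably.
- **(F3)** (Cohen et al., 2019; Salman et al., 2019.) If a $[0,1]$-valued function has mean $p$ under $\mathcal N(u,\sigma^2I)$ and mean $q$ under $\mathcal N(u',\sigma^2I)$, then $q\ge\Phi(\Phi^{-1}(p)-\|u-u'\|_2/\sigma)$.

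## 4 Robustness Certificate

This section treats blind adversaries. We first show that streams achieve exactly the mixtures of what single windows achieve, up to a vanishing boundary term. We then optimize over these mixtures.

A *window instance* consists of $u,u'\in\mathcal X^w$ and a score $f:\mathcal X^w\to[0,1]$. Its *triple* $(p,q,D)$ lists the mean of $f$ under $\bigotimes_j\mathcal S(u_j)$, the mean under $\bigotimes_j\mathcal S(u'_j)$, and the cost $\sum_jd(u_j,u_j')$. Let $K$ be the convex hull of all triples.

**Lemma 4.1.**

*(a) For every blind adversary, $(\tilde Z,\tilde Z',D)\in K$ for some $D\le w\epsilon$.*

*(b) If $(p,q,D)\in K$ and $D\le w\epsilon$, then for every $t$ there are a stream, scores and a deterministic single attack with $\tilde Z=p$ and $|\tilde Z'-q|\le8w/t$.*

*Proof.* (a) Conditionally on the submitted items, each window is a window instance. Short windows are padded with unperturbed items that the score ignores. Average over the windows and the adversary's randomness, and apply (F1).

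(b) By Carathéodory's theorem, $(p,q,D)=\sum_m\theta_m(p_m,q_m,D_m)$ is a mixture of at most four triples. Segment $m$ of the stream repeats the clean window of instance $m$ exactly $\lfloor\theta_mt/w\rfloor$ times. The adversary replaces each repetition by the perturbed window. We fill the rest of the stream with unperturbed items. The total cost is at most $tD/w\le t\epsilon$.

A full window inside segment $m$ is a cyclic shift of instance $m$. We score it by undoing the shift and applying that instance's score, so its two means are $p_m$ and $q_m$. The number $N_m$ of these windows satisfies $0\le\theta_mt-N_m\le2w$. Thus at most $8w$ windows remain. Give them a constant score, namely the average of the $p_m$ with weights proportional to $\theta_mt-N_m$. Then $\tilde Z=p$ and $|\tilde Z'-q|\le 8w/t$. ∎

In particular, repeated attacks are no stronger than single attacks in the worst case. We now find the best bound that uses only condition (2). Define

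$$H(s)=\max\Big\{1-\prod_{j=1}^w(1-\psi(r_j))\ :\ r_j\ge0,\ \sum_jr_j\le ws\Big\},$$

and let $\Psi_w$ be the least concave majorant of $H$ on $[0,\infty)$.

**Theorem 4.2.** *Every blind adversary satisfies*

$$|\tilde Z-\tilde Z'|\le\Psi_w(\epsilon)\le w\psi(\epsilon).$$

*For each $\psi$, $w$ and $\epsilon$, no bound smaller than $\Psi_w(\epsilon)$ holds for all kernels satisfying (2), even against deterministic single attacks. Moreover,*

$$\Psi_w(\epsilon)=\begin{cases}\psi(w\epsilon)&\text{if }1-\psi\text{ is log-concave},\\ 1-(1-\psi(\epsilon))^w&\text{if }1-\psi\text{ is log-convex}.\end{cases}$$

*Proof.* Couple the items of a window instance independently using (F2). The two noisy windows agree with probability at least $\prod_j(1-\psi(d(u_j,u_j')))$. Hence every triple satisfies $|p-q|\le\Psi_w(D/w)$, and concavity extends this to $K$. A nonnegative concave function on $[0,\infty)$ is nondecreasing, so Lemma 4.1(a) gives the first inequality. The union bound and Jensen's inequality give $H\le w\psi$, which implies the second.

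For optimality, take $\mathcal X=[0,\infty)$, $d(x,x')=|x-x'|$ and

$$\mathcal S(x)=\mathrm{Bernoulli}(\psi(x)). \tag{3}$$

Condition (2) holds because $\psi$ is subadditive. Let $u=0$ and $u'=(r_1,\dots,r_w)$, and let $f$ indicate the all-zero window. The triple is $(1,\prod_j(1-\psi(r_j)),\sum_jr_j)$. The value $\Psi_w(\epsilon)$ is the supremum of $\sum_m\theta_mH(s_m)$ over finite mixtures with $\sum_m\theta_ms_m=\epsilon$. Lemma 4.1(b) therefore gives losses arbitrarily close to it.

Finally, put $h=-\ln(1-\psi)$, so that $h(0)=0$. If $h$ is convex, it is superadditive. Spending everything on one item is then optimal, and $H(s)=\psi(ws)$. If $h$ is concave, equal sizes are optimal, and $H(s)=1-(1-\psi(s))^w$. In each case $H$ is already concave. ∎

For Gaussian smoothing, $1-\psi(r)=2\Phi(-r/2\sigma)$ is log-concave, so the loss is at most $\psi(w\epsilon)$.

To use the clean performance as well, we compute the convex envelope of the static Gaussian radius. On the triangle $T=\{(a,b):0\le b\le a\le1\}$, let

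$$g(a,a)=0,\qquad g(a,b)=\Phi^{-1}(a)-\Phi^{-1}(b)\in(0,\infty]\quad(b<a).$$

Let $\hat g(p,q)$ be the infimum of $\int g\,d\nu$ over probability measures $\nu$ on $T$ with mean $(p,q)$. For $0<q<p<1$, define

$$\rho(p,q)=\min_{p<\theta\le1}\theta\Big[\Phi^{-1}\Big(\frac p\theta\Big)-\Phi^{-1}\Big(\frac q\theta\Big)\Big],\qquad
R(p,q)=\min\{\rho(p,q),\ \rho(1-q,1-p)\}.$$

The next lemma shows that an optimal mixture attacks a fraction $\theta$ of the windows equally. The remaining windows are either always right or always wrong.

**Lemma 4.3.** *For $0<q<p<1$ we have $\hat g(p,q)=R(p,q)$. The infimum is attained by a measure supported on one interior point of $T$ and at most one of the corners $(0,0)$ and $(1,1)$.*

*Proof.* Consider measures with mean $(p,q)$ that put mass $\theta$ on an interior point and the rest on $(0,0)$. Their least cost is $\rho(p,q)$. With $(1,1)$ in place of $(0,0)$, the least cost is $\rho(1-q,1-p)$. It remains to show that a minimizer has one of these forms.

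Since $g$ is lower semicontinuous and $T$ is compact, a minimizer $\nu$ exists. The function $\hat g$ is convex and is finite in the interior of $T$. So there is an affine function $\Lambda(a,b)=\lambda a-\kappa b+c$ with $\Lambda\le\hat g\le g$ and $\Lambda(p,q)=\hat g(p,q)$. Then $\int(g-\Lambda)\,d\nu=0$, so $\nu$ is concentrated on the contact set $\{g=\Lambda\}$.

An interior contact point is a local minimum of

$$[\Phi^{-1}(a)-\lambda a]+[\kappa b-\Phi^{-1}(b)].$$

The derivative $(\Phi^{-1})'$ strictly decreases on $(0,\frac12]$ and strictly increases on $[\frac12,1)$. A local minimum must therefore satisfy $(\Phi^{-1})'(a)=\lambda$ with $a\ge\frac12$, and $(\Phi^{-1})'(b)=\kappa$ with $b\le\frac12$. At most one point does so. Boundary points off the diagonal have $g=\infty$, and $\nu$ cannot be concentrated on the diagonal because $q<p$. Hence there is exactly one interior contact point.

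On the diagonal, $g-\Lambda$ is affine and nonnegative. Unless it vanishes identically there, its only possible zero is one corner. Suppose that it vanishes identically. Then $\Lambda=\lambda(a-b)$, and letting $(a,b)\to(\frac12,\frac12)$ gives $\lambda\le\sqrt{2\pi}$. But $g(a,b)>\sqrt{2\pi}(a-b)$ whenever $b<a$. This would leave no interior contact point, a contradiction. ∎

Combining the two lemmas gives the exact Gaussian certificate.

**Theorem 4.4.** *Consider Gaussian smoothing with any $w\ge1$, and let $0<q<p<1$.*

*(a) If $\tilde Z=p$ and $B\le R(p,q)$, then $\tilde Z'\ge q$ for every blind adversary.*

*(b) If $B>R(p,q)$, then there are a stream, scores and a deterministic single attack with $\tilde Z=p$ and $\tilde Z'<q$.*

*Proof.* (a) By Lemma 4.1(a), $(p,\tilde Z',D)$ is a mixture of triples $(p_m,q_m,D_m)$ with $D\le w\epsilon$. The $\ell_2$ distance between two windows is at most the sum of the distances between their items. So (F3) gives

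$$g\big(p_m,\min(p_m,q_m)\big)\le D_m/\sigma .$$

Averaging yields $\hat g(p,\bar q)\le B$ for some $\bar q\le\min(p,\tilde Z')$. If $\bar q<q$, then convexity and $\hat g(p,p)=0$ imply

$$R(p,q)\le\frac{p-q}{p-\bar q}\,\hat g(p,\bar q)<B,$$

contrary to the hypothesis. Thus $\tilde Z'\ge\bar q\ge q$.

(b) The function $R(p,\cdot)$ is finite and convex on $(0,p)$, hence continuous. Choose $0<q'<q$ with $R(p,q')\le B$. Let $(a,b)$ be the interior point given by Lemma 4.3 for $(p,q')$.

Take the zero window. Let the score indicate that the first coordinate of its first item is at most $\sigma\Phi^{-1}(a)$. Shifting that coordinate by $\sigma g(a,b)$ gives the triple $(a,b,\sigma g(a,b))$. Constant scores give $(0,0,0)$ and $(1,1,0)$. Hence $(p,q',\sigma R(p,q'))\in K$, and Lemma 4.1(b) with large $t$ finishes the proof. ∎

The construction in (b) reads only one noisy coordinate per window. Correlating the Gaussian noise across time, with the same marginals, therefore cannot improve the certificate.

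The construction also extends to the accuracy of one fixed binary classifier. Translate item $j$ by $jM$ in its first coordinate, and let every label be 1. For large $M$, a classifier can recover the time index by rounding and output the corresponding binary score. Rounding errors and the $8w$ exceptional windows change $\tilde Z$ and $\tilde Z'$ by amounts that vanish as $M,t\to\infty$.

## 5 Attacking After Seeing the Noise

We now let the adversary see past noise. If the defender draws new noise for each window, the certificates of Section 4 remain valid. Doing so needs no extra network evaluations and does not change $\tilde Z$.

**Corollary 5.1.** *Suppose that each window receives fresh noise after the adversary has submitted all of it. Then the bounds of Theorems 4.2 and 4.4(a) hold even if the adversary sees all earlier noise. Suppose also that the budget holds on every run, and let $z$ be the certified lower bound. Then, with probability at least $1-\delta$, the realized average score is at least $z-\sqrt{\ln(1/\delta)/(2t)}$.*

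*Proof.* Given the history and the submitted items, window $i$ is a window instance, so Lemma 4.1(a) still holds. Let $q_i$ be its conditional mean score. If the budget always holds, each realized sequence of submissions is a valid deterministic attack. Hence $\frac1t\sum_iq_i\ge z$ on every run. Apply the Azuma–Hoeffding inequality to the differences $f_i-q_i$, each of which has conditional range of length at most one. ∎

With stored noise, the adversary can save its budget while an earlier success remains in the window. The worst case is described by a Markov chain that records the time since the last success.

For $r\in[0,\infty)^w$, consider the following chain on $\{1,\dots,w\}$. From state $a$ it *resets* to state 1 with probability $\psi(r_a)$, and otherwise it moves to $\min(a+1,w)$. Define

$$\Gamma_w(\epsilon)=\sup\Big\{1-\pi_w\big(1-\psi(r_w)\big)\ :\ \pi\text{ is stationary for }r,\ \ \sum_a\pi_ar_a\le\epsilon\Big\}.$$

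**Theorem 5.2.** *Every observing adversary satisfies $|\tilde Z-\tilde Z'|\le\Gamma_w(\epsilon)$. For each $\psi$, $w$ and $\epsilon$, no smaller bound holds for all kernels satisfying (2). Furthermore,*

$$\Psi_w(\epsilon)\le\Gamma_w(\epsilon)\le w\psi(\epsilon),$$

*and the last inequality is strict if $w\ge2$ and $\psi$ is strictly concave.*

Appendix A contains the proof.

For Gaussian smoothing we can again use the clean performance. Let $M(r)=e^{rN-r^2/2}$, where $N$ is standard normal. For $c>0$, define functions of one variable $\ell\geq 0$ by

$$U^c_0(\ell)=\min(1,\ell),\qquad U^c_{k+1}(\ell)=\inf_{r\ge0}\big\{cr+\mathbb E\,U_k^c(\ell M(r))\big\}, \tag{4}$$

and set

$$C_w(p,B)=\sup_{\lambda,c>0}\big\{U^c_w(\lambda)-\lambda(1-p)-cB\big\}.$$

Recursion (4) describes the best attack on one isolated window. In a stream, one attack must serve many overlapping windows. We show that any attack on a window can be compressed into a short burst at little cost, so that most windows contain a whole burst.

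**Theorem 5.3.** *Consider Gaussian smoothing with $w\ge2$, and let $0<p<1$. If $\tilde Z=p$, then every observing adversary satisfies $\tilde Z'\ge C_w(p,B)$. Conversely, there are a stream, scores and an observing adversary with $\tilde Z=p$ and*

$$\tilde Z'\le C_w(p,B)+6\sqrt{\ln w/w}.$$

Appendix B contains the proof. Our last theorem gives bounds in closed form. Let $F(\ell)=\sqrt{2(\ell-1-\ln\ell)}$.

**Theorem 5.4.** *Consider Gaussian smoothing and an observing adversary.*

*(a) If $\tilde Z=p$ and $\tilde Z'=q$ with $q<p<1$, then*

$$B\ge(1-q)\,F\Big(\frac{1-p}{1-q}\Big).$$

*(b) We have $|\tilde Z-\tilde Z'|\le\psi(2w\epsilon)$. No constant smaller than 2 makes this true for all $w$ and $\epsilon$.*

Appendix C contains the proof. Part (b) shows that the blind bound $\psi(w\epsilon)$ fails when stored noise is visible.

The observing attacks in these theorems meet the budget in expectation. They can be made to meet it on every run, with an arbitrarily small change in $\tilde Z'$. To do so, concatenate many independent copies of the instance, leave a small fixed fraction unattacked, and stop attacking if the budget would be exceeded. By the law of large numbers, the probability of stopping tends to zero.

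## 6 Comparison of the Certificates

The table shows the largest $B=w\epsilon/\sigma$ at which each Gaussian certificate guarantees $\tilde Z'\ge\frac12$ against a blind adversary. The entries are rounded evaluations of the formulas. The last two columns hold for every $w$.

| Clean performance | KSF, $w=2$ | KSF, $w\to\infty$ | Theorem 4.2 | Theorem 4.4 (optimal) |
|---|---|---|---|---|
| 0.9 | 1.01 | 1.00 | 1.05 | 1.14 |
| 0.99 | 1.25 | 1.23 | 1.32 | 1.86 |
| 0.999 | 1.27 | 1.25 | 1.35 | 2.33 |

The gain is unbounded as the clean error decreases, even against observing adversaries.

**Corollary 6.1.** *Fix $q\in(0,1)$ and let $p\to1$. For both blind and observing adversaries, the supremum of the values $B$ at which $\tilde Z=p$ guarantees $\tilde Z'\ge q$ is*

$$(1+o(1))\,(1-q)\sqrt{2\ln\tfrac1{1-p}},$$

*uniformly in $w$. Bound (1) never certifies a value of $B$ above $2\Phi^{-1}(1-q/2)$.*

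*Proof.* The blind threshold is $R(p,q)$. The observing threshold is no larger, because the attacks in Theorem 4.4(b) are deterministic single attacks. For each fixed $\theta\in(1-q,1]$, the definition of $\rho(1-q,1-p)$ gives

$$R(p,q)\le(\theta+o(1))\sqrt{2\ln(1/(1-p))}.$$

Letting $\theta\downarrow1-q$ proves the upper bound. The right side of Theorem 5.4(a) increases as $q$ decreases, so it is a lower bound on the observing threshold. It has the stated asymptotics. Finally, (1) certifies $q$ only when $w\psi(\epsilon)\le p-q$, and this implies $\psi(w\epsilon)\le1-q$. ∎

## 7 Conclusion

We have determined the optimal form of the sliding-window certificate of KSF, both under their total variation hypothesis and for Gaussian smoothing at a given clean performance. The matching attacks show that the certified Gaussian budget must scale as $1/w$. For the truncated linear $\psi$ of uniform noise, Theorem 4.2 returns their bound, truncated at one.

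Visible stored noise makes the adversary strictly stronger in general, and drawing new noise for each window removes this advantage. For stored Gaussian noise our certificate is valid for every $w\ge2$, but the bound on its distance from optimal is informative only for large windows. The exact value for small windows remains open.

## A Proof of Theorem 5.2

**The bound.** Run the clean and attacked streams together. At step $j$, given the joint past and $x_j'$, couple $\mathcal S(x_j)$ and $\mathcal S(x'_j)$ by (F2). The clean sample always has conditional law $\mathcal S(x_j)$, so both streams have the correct laws.

Let $d_j=d(x_j,x'_j)$, and let $b_j$ indicate that the two samples differ. The conditional probability of $b_j=1$ is at most $\psi(d_j)$. The two scores of a window agree unless it contains an index with $b_j=1$.

Place independent copies of $(b_j,d_j)_{j\le t}$ end to end along $\mathbb Z$. Shift them by an independent uniform offset in $\{0,\dots,t-1\}$. The resulting process is stationary and satisfies

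$$\mathbb E\,d_0\le\epsilon,\qquad \Pr\big(b_0=1\mid (b_j)_{j<0},\,d_0\big)\le\psi(d_0).$$

Completing a short window with items from the preceding copy can only add disagreements. Therefore

$$|\tilde Z-\tilde Z'|\le\Pr(b_j=1\text{ for some }-w<j\le0). \tag{5}$$

Let $A_j$ be the least $a\in\{1,\dots,w-1\}$ with $b_{j-a}=1$, and let $A_j=w$ if there is none. Put

$$\pi_a=\Pr(A_0=a),\qquad h_a=\Pr(b_0=1\mid A_0=a),\qquad \bar d_a=\mathbb E[d_0\mid A_0=a],$$

with $h_a=\bar d_a=0$ when $\pi_a=0$. Jensen's inequality gives $h_a\le\psi(\bar d_a)$. By continuity there is $r_a\le\bar d_a$ with $\psi(r_a)=h_a$, and then $\sum_a\pi_ar_a\le\epsilon$.

We have $A_1=1$ if $b_0=1$, and $A_1=\min(A_0+1,w)$ otherwise. Since $A_0$ and $A_1$ have the same law, $\pi$ is stationary for $r$. The right side of (5) equals $1-\pi_w(1-h_w)$, which is at most $\Gamma_w(\epsilon)$.

**Optimality.** Use kernel (3), the zero stream, and scores that indicate an all-zero window. Then $\tilde Z=1$. Given a feasible pair $(r,\pi)$, the adversary draws an initial state from $\pi$. In state $a$ it submits $r_a$, and it resets exactly when the noisy item equals 1.

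The chain is stationary, so the budget holds. For $i\ge w$, the score is 1 exactly when the state at step $i$ is $w$ and that step does not reset. Hence $\tilde Z'\to\pi_w(1-\psi(r_w))$ as $t\to\infty$.

**Comparison.** Deterministic single attacks are observing attacks, so the optimality in Theorem 4.2 gives $\Psi_w\le\Gamma_w$.

For a feasible pair, the reset probability is $\beta=\sum_a\pi_a\psi(r_a)\le\psi(\epsilon)$. The objective is the probability of a reset within $w$ consecutive steps. It is therefore at most $w\beta\le w\psi(\epsilon)$.

Now let $w\ge2$ and let $\psi$ be strictly concave, so that $\beta_*=\psi(\epsilon)$ lies in $(0,1)$. We have $\pi_1=\beta$, and two given consecutive steps both reset with probability $\beta\psi(r_1)$. The objective is thus at most $w\beta-\beta\psi(r_1)$.

Suppose that the objective approached $w\beta_*$ along a sequence of feasible pairs. Then $\beta\to\beta_*$ and $\psi(r_1)\to0$. Jensen's inequality over the states $a\ge2$ gives

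$$\beta\le\beta\psi(r_1)+(1-\beta)\,\psi\Big(\frac\epsilon{1-\beta}\Big).$$

In the limit, $\psi(\epsilon)\le(1-\beta_*)\psi(\epsilon/(1-\beta_*))$. Since $\psi(0)=0$, this contradicts strict concavity. ∎

## B Proof of Theorem 5.3

We rescale so that $\sigma=1$.

**The bound.** Put $\delta_j=x_j'-x_j$ and $\xi_j=\tilde x_j-x'_j$, and define

$$M_j=\exp\big(-\langle\delta_j,\xi_j\rangle-\tfrac12\|\delta_j\|_2^2\big),\qquad L_i=\prod_{j\in I_i}M_j,\qquad D_i=\sum_{j\in I_i}\|\delta_j\|_2 .$$

Given the past and $\delta_j$, the factor $M_j$ has the law of $M(\|\delta_j\|_2)$. It is the density ratio of $\mathcal N(x_j,I)$ to $\mathcal N(x'_j,I)$ at $\tilde x_j$.

Let $p_i$ be the clean mean of $f_i$. In what follows, $f_i$ is evaluated on the attacked noisy window. Integrating out the items from last to first gives

$$\mathbb E[L_i(1-f_i)]=1-p_i. \tag{6}$$

Since $f_i+\lambda L_i(1-f_i)\ge\min(1,\lambda L_i)$, it follows that

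$$\mathbb Ef_i+\lambda(1-p_i)+c\,\mathbb ED_i\ \ge\ \mathbb E\big[U_0^c(\lambda L_i)+cD_i\big]\ \ge\ U^c_{|I_i|}(\lambda)\ \ge\ U^c_w(\lambda).$$

The second inequality applies (4) conditionally to each item, again from last to first. The third holds because $r=0$ is allowed in (4). Averaging over $i$ and using $\frac1t\sum_i\mathbb ED_i\le B$ proves $\tilde Z'\ge C_w(p,B)$.

**Attacks on an isolated window.** A *$k$-step plan* chooses sizes $r_j=r_j(y_1,\dots,y_{j-1})\ge0$ and receives $y_j=\alpha r_j+N_j$, for $j=1,\dots,k$. It then outputs a score $f(y_1,\dots,y_k)\in[0,1]$. The $N_j$ are independent standard normals. We set $\alpha=0$ on the clean stream and $\alpha=1$ under attack, and write $\mathbb E_\alpha$ for the expectation.

The triple of a plan is $(\mathbb E_0f,\ \mathbb E_1f,\ \mathbb E_1\sum_jr_j)$. Let $K_k$ be the convex hull of the finite triples. By (F1), it contains the finite triples of plans that also use an independent random seed. Define

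$$v_k(p,B)=\inf\{q:(p',q,D)\in K_k,\ p'\ge p,\ D\le B\}.$$

**Lemma B.1.** *For $0<p<1$ and $B>0$, we have $v_w(p,B)\le C_w(p,B)$.*

*Proof.* By induction, each $U_k^c$ is continuous with values in $[0,1]$, and the infimum in (4) is attained in $[0,1/c]$. The smallest minimizer is a measurable function of $\ell$.

Consider the plan that follows these minimizers, with $\ell$ equal to $\lambda$ times the current density ratio. It outputs 1 if the final value of $\ell$ is at least 1, and 0 otherwise. Every inequality in the preceding argument is then an equality. Its triple satisfies

$$q+\lambda(1-p')+cD=U_w^c(\lambda). \tag{7}$$

The function $v_w$ is finite and convex on $[0,1]\times[0,\infty)$. It is nondecreasing in $p$ and nonincreasing in $B$. So it has a subgradient $(\lambda_0,-c_0)$ at $(p,B)$ with $\lambda_0,c_0\ge0$. Every $(p',q,D)\in K_w$ then satisfies

$$q+\lambda_0(1-p')+c_0D\ge v_w(p,B)+\lambda_0(1-p)+c_0B .$$

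Apply this to the plan in (7), for $\lambda>\lambda_0$ and $c>c_0$. The left side is at most $U_w^c(\lambda)$. Letting $\lambda\downarrow\lambda_0$ and $c\downarrow c_0$ proves the lemma. ∎

**Lemma B.2.** *For all $k\ge1$ and $\gamma>0$,*

$$v_k(p,B)\le v_w(p,B)+2\gamma+2(1+\gamma)^{-k}.$$

*Proof.* Fix a randomized $w$-step plan with triple $(p',q,D)$, where $p'\ge p$ and $D\le B$. Let $X$ be a Brownian motion with drift $\alpha$. We can run the plan on $X$ by setting

$$\tau_j=r_1^2+\dots+r_j^2,\qquad y_j=(X_{\tau_j}-X_{\tau_{j-1}})/r_j .$$

When $r_j=0$, we take an independent standard normal from the seed. By the strong Markov property, these observations have the correct joint law for both values of $\alpha$.

Conversely, a new plan can generate $X$ in pieces. A step of size $u>0$ with outcome $y$ supplies the increment $uy\sim\mathcal N(\alpha u^2,u^2)$ over a duration $u^2$. An independent Brownian bridge fills in the path. The law of the bridge does not depend on $\alpha$, so it can come from the seed. Each duration below is determined by the path already generated and the old plan's seed. The strong Markov property then shows that the assembled path has the law of $X$.

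Put $s_j=\gamma(B+r_1+\dots+r_j)$. The new plan first generates $X$ up to time $s_0^2$, at cost $\gamma B$. It then runs the old plan on $X$. Whenever the next time $\tau_j$ lies beyond the generated path, it takes one step that extends the path to time $\tau_j+s_j^2$.

Suppose that consecutive extensions occur at indices $i<j$, where the initial one has index 0. Let $\Delta=r_{i+1}+\dots+r_j$. Then $s_i^2<\tau_j-\tau_i\le\Delta^2$, and so

$$s_j=s_i+\gamma\Delta\ge(1+\gamma)s_i .$$

The size $u$ of the step taken at index $j$ satisfies

$$u^2=\tau_j-\tau_i+s_j^2-s_i^2\le\Delta^2+2\gamma\Delta s_i+\gamma^2\Delta^2\le(1+\gamma)^2\Delta^2 .$$

The expected cost under attack is therefore at most $\gamma B+(1+\gamma)D\le(1+2\gamma)B$.

If more than $k$ steps are needed, then $s_w\ge(1+\gamma)^ks_0$. Since $\mathbb E_1s_w\le2s_0$, Markov's inequality bounds the probability of this event under attack by $2(1+\gamma)^{-k}$. On this event, stop after $k$ steps and output 1. This does not lower the clean score or raise the cost. It raises the attacked score by at most $2(1+\gamma)^{-k}$.

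Finally, with probability $2\gamma/(1+2\gamma)$, replace the whole plan by one that spends nothing and outputs 1. The cost is now at most $B$ and the clean score is still at least $p$. The attacked score rises by at most a further $2\gamma$. ∎

**Embedding in a stream.** Let $k\le w$, and take $(p',q,D)\in K_k$ with $p'\ge p$ and $D\le B$. Multiplying the scores by $p/p'$ makes the clean mean equal to $p$ without raising $q$. Write the resulting point as a mixture of at most four deterministic plans. Divide the zero stream into segments made of periods of length $w$, as in Lemma 4.1(b).

In each period, the adversary runs that segment's plan afresh on the first coordinates of the first $k$ items. The expected total cost is at most $tB/w=t\epsilon$.

Of the $w$ possible offsets of a window within a segment, $w-k+1$ contain a complete run. Score these windows by applying the plan's score to that run. Give the other windows of the segment a constant score equal to the plan's clean mean. Treat the remaining windows as in Lemma 4.1(b). Then

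$$\tilde Z=p,\qquad \tilde Z'\le q+\frac{k-1}w+O(w/t). \tag{8}$$

Choose $\gamma=\sqrt{\ln w/w}\le1$ and $k=\lceil\sqrt{w\ln w}\,\rceil\le w$. Then $(k-1)/w\le\gamma$ and $(1+\gamma)^{-k}\le e^{-k\gamma/2}\le w^{-1/2}$. By (8) and the two lemmas, for every $\eta>0$ we can achieve

$$\tilde Z'\le C_w(p,B)+3\gamma+2w^{-1/2}+\eta .$$

For $w\ge2$ we have $2w^{-1/2}<3\gamma$, which completes the proof. ∎

## C Proof of Theorem 5.4

We keep the notation of Appendix B. Since $\mathbb EM(r)=1$ and $\mathbb E\ln M(r)=-r^2/2$,

$$\mathbb EF(\ell M(r))\le\big(\mathbb EF(\ell M(r))^2\big)^{1/2}=\big(F(\ell)^2+r^2\big)^{1/2}\le F(\ell)+r .$$

Applying this to each item and using $F(1)=0$ gives $\mathbb EF(L_i)\le\mathbb ED_i$. Let $(L,f)=(L_i,f_i)$ for an independent uniform index $i$. Then $\mathbb EF(L)\le B$.

The function $F_-(\ell)=F(\min(\ell,1))$ is convex. Indeed, on $(0,1)$ we have $FF'=1-1/\ell<0$ and

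$$FF''=\frac1{\ell^2}\Big(1-\frac{(1-\ell)^2}{F^2}\Big)\ge0,$$

because $-\ln\ell\ge(1-\ell)+(1-\ell)^2/2$. Thus $F_-$ decreases convexly to zero on $(0,1]$ and then stays at zero.

**(a)** The weight $(1-f)/(1-q)$ defines a probability measure. By (6), the mean of $L$ under this measure is $(1-p)/(1-q)<1$. Jensen's inequality gives

$$B\ge\mathbb E[(1-f)F_-(L)]\ge(1-q)\,F\Big(\frac{1-p}{1-q}\Big).$$

**(b)** Let $m=\mathbb E\min(1,L)$. By (6),

$$1-(\tilde Z-\tilde Z')=\mathbb E[f+L(1-f)]\ge m .$$

Jensen's inequality gives $F(m)\le B$, so $m\ge e^{-1-B^2/2}$. Applying the same argument to the scores $1-f_i$, we obtain

$$|\tilde Z-\tilde Z'|\le1-e^{-1-B^2/2}.$$

Recall that $\psi(2w\epsilon)=1-2\Phi(-B)$. If $B\ge2.2>e\sqrt{2/\pi}$, the Gaussian tail bound gives

$$2\Phi(-B)\le\frac{\sqrt{2/\pi}}{B}\,e^{-B^2/2}\le e^{-1-B^2/2},$$

and the claim follows. If $B\le2.2$, Theorem 5.2 gives

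$$|\tilde Z-\tilde Z'|\le w\psi(\epsilon)\le B/\sqrt{2\pi}\le2\Phi(B)-1 .$$

The last inequality holds at $B=0$. It also holds at $B=2.2$, where the left side is below $0.88$ and the right side is above $0.97$. Concavity of $2\Phi(B)-1$ gives it in between.

For sharpness, fix $0<\kappa<2$ and $\beta\in(\kappa/2,1)$. Consider the following two-step plan, which starts with $r_1=B-1$.

- If $y_1\ge\beta B$, take $r_2=0$ and output 0.
- Otherwise, take $r_2=2B$ and output $\mathbf 1\{y_2<B\}$.

Its expected cost is $B-1+2B\,\Phi(1-(1-\beta)B)$, which is at most $B$ for large $B$. Its clean mean is at least $1-\Phi(-\beta B)-\Phi(-B)$, and its attacked mean is at most $\Phi(-B)$. By (8) with $k=2$, there is a stream on which

$$\tilde Z-\tilde Z'\ge1-3\Phi(-\beta B)-1/w-O(w/t).$$

Since $\beta>\kappa/2$, we have $3\Phi(-\beta B)<2\Phi(-\kappa B/2)$ for large $B$. Fix such a $B$, then take $w$ large with $\epsilon=B/w$, and then take $t$ large. The loss exceeds $1-2\Phi(-\kappa B/2)=\psi(\kappa w\epsilon)$. ∎
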